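\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}

\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\hg}{\hat{\bm{\gamma}}}
\newtheorem{assmp}{\bf Assumption}
\newtheorem{rem}{\bf Remark}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}

\begin{document}
\title{A Short Proof of Distributed Nash Equilibrium Seeking for a Class of Uncertain Nonlinear Systems over Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of Huang's theorem on distributed Nash equilibrium seeking over jointly strongly connected switching networks. The game is unconstrained, with a strongly monotone and Lipschitz pseudogradient. Each player is a chain of integrators perturbed by a bounded disturbance of unknown size and by a linearly parameterized nonlinearity that is bounded in time. The theorem states that an adaptive control law with a sufficiently small gradient gain steers all actions to the equilibrium. The existing proof rests on a time-varying Lyapunov matrix derived from a stability theorem for switched linear systems. We need neither the matrix nor that theorem. Instead, we show that an exponentially weighted error cannot reach a new maximum after a fixed time. The argument also yields an explicit range for the gain.
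\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium seeking, switching graphs, maximum principle, adaptive control, disturbance rejection.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} aim of distributed Nash equilibrium seeking is to bring the players of a game to an equilibrium when each of them hears only from its neighbors. Over static networks, gradient play was combined with consensus in \cite{Ye2017,Gadjov2019} for single integrators and in \cite{Romano2020} for chains of integrators. Jointly strongly connected switching networks, which need not be connected at any single instant, were treated by He and Huang \cite{He2023} for single integrators. Switching networks with delays were treated in \cite{Liu2025} by a Lyapunov--Krasovskii functional and a small gain design. Huang \cite{Huang24} extended the result of \cite{He2023} to a class of uncertain nonlinear players subject to bounded disturbances with unknown bounds.

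The proof of the main result of \cite{Huang24}, its Theorem~4, has five ingredients. First, the unforced estimation error system is exponentially stable. Second, this system therefore admits a bounded, uniformly positive definite solution $P(t)$ of a Lyapunov differential equation. Third, a composite Lyapunov function built from $P(t)$ decreases when the gradient gain is small. These three come from \cite{He2023}; see \cite[Remark~4]{Huang24}. The other two are the nonsmooth chain rule of \cite{Shevitz} and a generalized Barbalat lemma.

In this paper, we prove the same theorem, for the same control law and under the same hypotheses (Assumptions \ref{a1} to \ref{a4} below), without invoking any of these five results. Let $M$ be the larger of the estimation error and a scaled distance from the controllers' reference signal to the equilibrium. For small $\lambda>0$, suppose $e^{\lambda t}M(t)$ reaches a new maximum at a late time $t$. The distance cannot be responsible, since strong monotonicity makes it decrease whenever it is the larger of the two. The estimation error cannot be responsible either, since the network has had time to reduce it while a small gain has kept the reference almost still. This gives exponential convergence of the reference. The adaptive loop then needs only the ordinary chain rule.

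Several ideas are borrowed. The control law, the function $V_i$ in \eqref{V}, and the use of the fictitious output as the input of a stable filter are taken from \cite{Huang24}. Spreading a bound through a graph one node at a time is the method of Moreau \cite{Moreau}, and Shi and Johansson \cite{Shi} obtained an inequality of the same form as our Lemma~\ref{lem1} for leaderless consensus with noise. Examining the maximum of an exponentially weighted error is the Razumikhin--Halanay technique for delay equations \cite{Halanay}, whose relation to small gain arguments is explained in \cite{Teel}. Our substitute for Barbalat's lemma is due to Tao \cite{Tao}. What we add is the direct application of the maximum argument to the coupled system. At a maximum, a bound on the whole recent past is available for free, and this reduces the network analysis to counting nondecreasing functions.

Section II describes the game and the players. Section III states and proves the theorem.

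\textbf{Notation} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_1$ for the sum of the absolute values of the entries of a vector. The symbols $\col$, $\diag$ and $\otimes$ denote stacking, a block diagonal matrix and the Kronecker product. The vector $\mathbf{1}_N\in\mathbb{R}^N$ consists of ones. The function $\sgn$ acts entrywise, with $\sgn(0)=0$. A switching signal $\sigma$ takes finitely many values and is constant on each interval $[t_i,t_{i+1})$, where $t_0=0$ and $t_{i+1}-t_i\geq\tau_0>0$. Solutions of differential equations are locally absolutely continuous and satisfy the equations almost everywhere (a.e.).

\section{Preliminaries}

This section recalls the setting of \cite{Huang24}, whose numbering of the assumptions is kept throughout.

\subsection{Non-cooperative Games}

The players form the set $\mathcal{V}=\{1,\dots,N\}$, $N\geq2$. Player $i$ chooses $x_i\in\mathbb{R}^{n_i}$ and pays $f_i(\bm{x})$, where $\bm{x}=\col(x_1,\dots,x_N)\in\mathbb{R}^n$. A Nash equilibrium is a point at which no player can lower its cost by changing its own action alone. Write $\nabla_if_i$ for the gradient of $f_i$ in $x_i$, and $F=\col(\nabla_1f_1,\dots,\nabla_Nf_N)$ for the pseudogradient.

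\begin{assmp}\label{a1}
Each $f_i$ is convex and continuously differentiable in $x_i$, and there is $\mu>0$ such that, for all $\bm{x},\bm{x}'\in\mathbb{R}^n$,
\[
(\bm{x}-\bm{x}')^T(F(\bm{x})-F(\bm{x}'))\geq\mu\|\bm{x}-\bm{x}'\|^2 .
\]
\end{assmp}

\begin{assmp}\label{a2}
Each $\nabla_if_i$ is Lipschitz on $\mathbb{R}^n$ with a constant $\psi_i>0$.
\end{assmp}

\begin{rem}
Put $L=(N\sum_{i}\psi_i^2)^{1/2}$. Then $F$ is $L$-Lipschitz, and $\bm{x}\mapsto\bm{x}-\mu L^{-2}F(\bm{x})$ is a contraction with ratio $(1-\mu^2/L^2)^{1/2}$. Hence $F$ has exactly one zero $\bm{x}^*$. By convexity, $\bm{x}^*$ is the unique Nash equilibrium.
\end{rem}

\subsection{Games with Uncertain Nonlinear Dynamics}

The action of player $i$ obeys
\begin{equation}\label{plant}
x_i^{(r_i)}+g_i(\xi_i,t)\theta_i=u_i+d_i ,
\end{equation}
with order $r_i\geq1$, state $\xi_i=\col(x_i,\dot x_i,\dots,x_i^{(r_i-1)})$ and input $u_i$. The constant $\theta_i\in\mathbb{R}^{m_i}$ is unknown. The known $n_i\times m_i$ matrix $g_i$ is continuous in $t$ and locally Lipschitz in $\xi_i$, uniformly in $t$. The disturbance $d_i$ is piecewise continuous, and $\|d_i(t)\|\leq D_i$ for an unknown constant $D_i$.

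\section{Main Result}

Following \cite{Romano2020,Huang24}, introduce the fictitious output
\begin{equation}\label{gamma}
\gamma_i=x_i^{(r_i-1)}+\sum_{k=0}^{r_i-2}c_k^ix_i^{(k)},
\end{equation}
where $c_0^i=1$ and the polynomial $s^{r_i-1}+\sum_{k=0}^{r_i-2}c_k^is^k$ is Hurwitz. Put $x_i^s=\col(\dot x_i,\dots,x_i^{(r_i-1)})$ and $K_i^s=[c_0^i~\cdots~c_{r_i-2}^i]\otimes I_{n_i}$. If $r_i=1$, then $\gamma_i=x_i$ and all terms with $x_i^s$ are absent. The map $\xi_i\mapsto(\gamma_i,x_i^s)$ is a linear change of coordinates, and
\begin{equation}\label{dgamma}
\dot\gamma_i=u_i+d_i-g_i(\xi_i,t)\theta_i+K_i^sx_i^s .
\end{equation}

\begin{rem}\label{filter}
If $\gamma_i$ is bounded on an interval $[0,t_f)$, so is $\xi_i$. If $\gamma_i\to x_i^*$ as $t\to\infty$, then $x_i\to x_i^*$ and $x_i^s\to0$. To see this for $r_i\geq2$, let $\eta_i=\col(x_i-x_i^*,\dot x_i,\dots,x_i^{(r_i-2)})$. Since $c_0^i=1$, \eqref{gamma} reads
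\[
x_i^{(r_i-1)}=-K_i^s\eta_i+(\gamma_i-x_i^*).
\]
Thus $\eta_i$ is the state of a linear system with a Hurwitz companion matrix and input $\gamma_i-x_i^*$. Both claims follow by variation of constants.
\end{rem}

Player $i$ will make $\gamma_i$ track a reference $\hat\gamma_i\in\mathbb{R}^{n_i}$. We study in turn how the references are estimated, why they converge, and why they are tracked.

\subsection{The Distributed Estimator}

The players communicate over a directed switching graph $\mathcal{G}_{\sigma(t)}$ on $\mathcal{V}$. Its weight $a_{ik}(t)$ is positive if $(k,i)$ is an edge at time $t$, meaning that $i$ hears from $k$, and is zero otherwise.

\begin{assmp}\label{a3}
There are $\nu>0$ and switching instants $t_{i_0}<t_{i_1}<\cdots$ such that each interval $[t_{i_k},t_{i_{k+1}})$ is shorter than $\nu$ and the union of the graphs occurring in it is strongly connected.
\end{assmp}

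Call these intervals \emph{windows}, and enlarge $\nu$ if necessary so that $t_{i_0}\leq\nu$. Let $\underline a$ and $\bar a$ be the smallest and the largest positive weight in the finitely many graphs. Set
\begin{equation}\label{const}
\begin{aligned}
T&=(N+1)\nu, & \omega&=(N+1)\bar a,\\
\epsilon&=\min\{1,\underline a\tau_0\}, & \rho&=\epsilon^Ne^{-\omega T}\in(0,1).
\end{aligned}
\end{equation}
Every closed interval of length $T$ in $[0,\infty)$ contains $N$ consecutive windows. If the edge $(k,i)$ occurs in a window, the integral of $a_{ik}$ over that window is at least $\epsilon$.

Player $i$ updates its estimate $z_{ij}$ of $\hat\gamma_j$ by
\begin{equation}\label{est}
\dot z_{ij}=\sum_{k=1}^Na_{ik}(t)(z_{kj}-z_{ij})+a_{ij}(t)(\hat\gamma_j-z_{ij}).
\end{equation}
Let $\hg=\col(\hat\gamma_1,\dots,\hat\gamma_N)$ and
\[
E=\max_{i,j\in\mathcal{V}}\|z_{ij}-\hat\gamma_j\| .
\]

\begin{lem}\label{lem1}
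Under Assumption \ref{a3}, consider \eqref{est} with any continuous $\hg$. Let $t\geq T$, and suppose that $E(\tau)\leq\beta$ and $\|\hg(\tau)-\hg(t)\|\leq\Delta$ for all $\tau\in[t-T,t]$. Then
\[
E(t)\leq(1-\rho)\beta+\Delta .
\]
\end{lem}

\begin{proof}
Fix $j\in\mathcal{V}$ and a unit vector $w\in\mathbb{R}^{n_j}$. Put $z_{0j}=\hat\gamma_j$ and $a_{i0}=a_{ij}$, so that \eqref{est} becomes $\dot z_{ij}=\sum_{k=0}^Na_{ik}(z_{kj}-z_{ij})$. For $0\leq i\leq N$ and $\tau\in[t-T,t]$, define
\[
v_i(\tau)=e^{\omega(\tau-t+T)}\big[\beta+\Delta-w^T(z_{ij}(\tau)-\hat\gamma_j(t))\big].
\]
The hypotheses give $v_0\geq\beta$ and $v_i\geq0$. Hence, for $i\in\mathcal{V}$,
\begin{equation}\label{dv}
\dot v_i=\Big(\omega-\sum_{k=0}^Na_{ik}\Big)v_i+\sum_{k=0}^Na_{ik}v_k\geq\sum_{k=0}^Na_{ik}v_k .
\end{equation}
In particular, $v_1,\dots,v_N$ are nondecreasing.

Take $N$ consecutive windows in $[t-T,t]$. We claim that, at the end of the $h$th one, at least $h$ players satisfy $v_i\geq\epsilon^h\beta$. In the first window some edge $(j,i)$ occurs. Since $a_{i0}=a_{ij}$, integrating $\dot v_i\geq a_{i0}v_0$ gives the claim for $h=1$. Suppose it holds for a set $S$ of $h<N$ players. In the next window some edge $(k,i)$ with $k\in S$ and $i\notin S$ occurs, and integrating $\dot v_i\geq a_{ik}v_k$ gives $v_i\geq\epsilon^{h+1}\beta$. The members of $S$ also satisfy this bound, so the claim follows.

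Thus $v_i(t)\geq\epsilon^N\beta$ for all $i\in\mathcal{V}$, that is,
\[
w^T(z_{ij}(t)-\hat\gamma_j(t))\leq(1-\rho)\beta+\Delta .
\]
Maximizing over $w$, $i$ and $j$ completes the proof.
\end{proof}

\subsection{Single-Integrator Case}

Let $\bm{z}_i=\col(z_{i1},\dots,z_{iN})$ and $\bm{z}=\col(\bm{z}_1,\dots,\bm{z}_N)$. The references perform gradient play on the estimates:
\begin{equation}\label{ref}
\dot{\hat\gamma}_i=-\delta k_i\nabla_if_i(\bm{z}_i),\qquad i\in\mathcal{V}.
\end{equation}
Here the $k_i>0$ are fixed and $\delta>0$ is the gradient gain. In compact form, $\dot{\hg}=-\delta\bm{k}H(\bm{z})$, where
\begin{align*}
\bm{k}&=\diag(k_1I_{n_1},\dots,k_NI_{n_N}),\\
H(\bm{z})&=\col(\nabla_1f_1(\bm{z}_1),\dots,\nabla_Nf_N(\bm{z}_N)).
\end{align*}
System \eqref{est}, \eqref{ref} is globally Lipschitz, uniformly in $t$, so its solutions exist on $[0,\infty)$. By \eqref{ref}, $\hg$ is continuously differentiable, also at the switching instants. With $\underline k=\min_ik_i$ and $\bar k=\max_ik_i$, put
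\begin{equation}\label{dstar}
\alpha=\frac{\mu\sqrt{\underline k}}{2L},\quad
b=\bar kL\Big(1+\frac{\sqrt{\bar k}}{\alpha}\Big),\quad
\delta^*=\frac{\rho}{bT}.
\end{equation}
The next statement is the result of \cite{He2023} quoted as Theorem~2 in \cite{Huang24}, with the threshold \eqref{dstar}.

\begin{thm}\label{thm1}
Under Assumptions \ref{a1} to \ref{a3}, if $0<\delta<\delta^*$, then $(\hg,\bm{z})=(\bm{x}^*,\mathbf{1}_N\otimes\bm{x}^*)$ is a globally exponentially stable equilibrium of \eqref{est}, \eqref{ref}.
\end{thm}

\begin{proof}
Let
\[
p=\hg-\bm{x}^*,\quad R=\alpha\|\bm{k}^{-1/2}p\|,\quad M=\max\{E,R\}.
\]
Then $M$ is a norm of the deviation from the equilibrium. Moreover, $\sqrt{\underline k}R\leq\alpha\|p\|\leq\sqrt{\bar k}R$, and so $LR\leq\mu\|p\|/2$. Assumption \ref{a2} gives $\|H(\bm{z})-F(\hg)\|\leq LE$ and $\|F(\hg)\|\leq L\|p\|$. Therefore
\begin{equation}\label{speed}
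\|\dot{\hg}\|\leq\delta\bar kL(E+\|p\|)\leq\delta bM .
\end{equation}
At any time at which $R=M>0$, we have $LE\leq\mu\|p\|/2$, and Assumption \ref{a1} gives
\begin{equation}\label{dR}
\begin{aligned}
R\dot R&=-\delta\alpha^2p^TH(\bm{z})\leq-\delta\alpha^2\|p\|(\mu\|p\|-LE)\\
&\leq-\tfrac12\delta\mu\underline kR^2 .
\end{aligned}
\end{equation}

Since $\delta<\delta^*$, the number $q=1-\rho+\delta bT$ is less than one. Choose $0<\lambda<\delta\mu\underline k/2$ with $qe^{\lambda T}<1$. Given $t'\geq0$, let $t$ be the earliest point at which $e^{\lambda\tau}M(\tau)$ attains its maximum over $[0,t']$. We claim that $t\leq T$. Suppose $t>T$. Then $M(t)>0$, and there are two cases.

\emph{Case 1: $M(t)=R(t)$.} By \eqref{dR}, $e^{\lambda\tau}R(\tau)$ has a negative derivative at $t$. It therefore exceeds $e^{\lambda t}M(t)$ just before $t$, which contradicts maximality.

\emph{Case 2: $M(t)=E(t)$.} By maximality, $M\leq\beta:=e^{\lambda T}M(t)$ on $[t-T,t]$. By \eqref{speed}, Lemma \ref{lem1} applies with $\Delta=\delta bT\beta$. It gives $M(t)\leq q\beta<M(t)$, again a contradiction.

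Hence $t\leq T$, and
\[
M(t')\leq e^{-\lambda(t'-T)}\max_{0\leq\tau\leq T}M(\tau).
\]
By Gronwall's inequality, the last maximum is at most a fixed multiple of $M(0)$. The argument and its constants are the same for any other initial time.
\end{proof}

\subsection{Nonlinear Case with and without Disturbances}

Let $\tilde\gamma_i=\hat\gamma_i-\gamma_i$. The control law of \cite{Huang24} consists of \eqref{est}, \eqref{ref} and
\begin{subequations}\label{law}
\begin{align}
u_i&=-\delta k_i\nabla_if_i(\bm{z}_i)+g_i(\xi_i,t)\hat\theta_i-K_i^sx_i^s\notag\\
&\quad+\kappa_i\tilde\gamma_i+\hat D_i\sgn(\tilde\gamma_i),\label{law1}\\
\dot{\hat\theta}_i&=\Lambda_ig_i^T(\xi_i,t)\tilde\gamma_i,\label{law2}\\
\dot{\hat D}_i&=\tilde\gamma_i^T\sgn(\tilde\gamma_i)=\|\tilde\gamma_i\|_1,\label{law3}
\end{align}
\end{subequations}
where $\kappa_i>0$ and $\Lambda_i=\Lambda_i^T>0$ are arbitrary. The last hypothesis restricts the dependence of $g_i$ on time.

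\begin{assmp}\label{a4}
For each $i$, there is a real-valued function $\phi_i$ with $\|g_i(\xi_i,t)\|\leq\phi_i(\xi_i)$ for all $\xi_i$ and all $t\geq0$.
\end{assmp}

\begin{rem}\label{gbound}
Together with the uniform local Lipschitz condition, Assumption \ref{a4} bounds $g_i$ near each point, uniformly in $t$. By compactness, $g_i$ is bounded on $\Omega\times[0,\infty)$ for every bounded set $\Omega$.
\end{rem}

As in \cite{Huang24}, closed-loop solutions are understood in the sense of Filippov. We use the basic existence and continuation theorem \cite[Sec.~7]{Filippov}: if the right-hand side is measurable and bounded on bounded sets, then a maximal solution starts from every initial state, and a bounded maximal solution is defined on $[0,\infty)$. Uniqueness is not needed.

The only term that is discontinuous in the state is $\sgn(\tilde\gamma_i)$ in \eqref{law1}, and Filippov's regularization replaces $\sgn(0)$ by $[-1,1]$. Thus every solution satisfies the closed-loop equations a.e., with $\sgn(\tilde\gamma_i)$ replaced by a vector $s_i(t)$ such that
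\begin{equation}\label{sel}
s_i\in[-1,1]^{n_i},\qquad\tilde\gamma_i^Ts_i=\|\tilde\gamma_i\|_1 .
\end{equation}

We can now prove Theorem 4 of \cite{Huang24}, together with its disturbance-free version, Theorem 3 of \cite{Huang24}.

\begin{thm}\label{thm2}
Under Assumptions \ref{a1} to \ref{a4}, let $0<\delta<\delta^*$, with $\delta^*$ as in \eqref{dstar}. Then, from any initial condition, every maximal solution of the closed-loop system \eqref{plant}, \eqref{est}, \eqref{ref}, \eqref{law} is defined and bounded on $[0,\infty)$. As $t\to\infty$, for all $i\in\mathcal{V}$,
\begin{equation}\label{limits}
\gamma_i\to x_i^*,\quad x_i^s\to0,\quad\hat\gamma_i\to x_i^*,\quad\bm{z}_i\to\bm{x}^*,
\end{equation}
and $\bm{x}\to\bm{x}^*$. If all $d_i$ vanish, the same holds with \eqref{law3} and the last term of \eqref{law1} omitted.
\end{thm}

\begin{proof}
Consider a maximal solution on $[0,t_f)$, and let $\tilde\theta_i=\hat\theta_i-\theta_i$. By \eqref{dgamma}, \eqref{ref} and \eqref{law1},
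\begin{equation}\label{err}
\dot{\tilde\gamma}_i=-\kappa_i\tilde\gamma_i-g_i(\xi_i,t)\tilde\theta_i-\hat D_is_i-d_i\quad\text{a.e.}
\end{equation}
The function
\begin{equation}\label{V}
V_i=\tfrac12\big(\|\tilde\gamma_i\|^2+\tilde\theta_i^T\Lambda_i^{-1}\tilde\theta_i+(\hat D_i-D_i)^2\big)
\end{equation}
is a polynomial in locally absolutely continuous functions, so it is locally absolutely continuous and the ordinary chain rule applies. By \eqref{law2}, \eqref{law3}, \eqref{sel} and \eqref{err}, the terms with $\tilde\theta_i$ and $\hat D_i$ cancel, leaving
\begin{equation}\label{dV}
\dot V_i=-\kappa_i\|\tilde\gamma_i\|^2-D_i\|\tilde\gamma_i\|_1-\tilde\gamma_i^Td_i\leq-\kappa_i\|\tilde\gamma_i\|^2
\end{equation}
a.e. Hence $\tilde\gamma_i$, $\hat\theta_i$ and $\hat D_i$ are bounded. By Theorem \ref{thm1}, so are $\hg$ and $\bm{z}$. Then $\gamma_i=\hat\gamma_i-\tilde\gamma_i$ is bounded, and so is $\xi_i$ by Remark \ref{filter}. The whole solution is thus bounded, and $t_f=\infty$.

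By \eqref{dV}, $\|\tilde\gamma_i\|^2$ is integrable on $[0,\infty)$. By \eqref{err} and Remark \ref{gbound}, $\|\dot{\tilde\gamma}_i\|\leq C$ a.e.\ for some constant $C$. Consequently,
\[
\Big|\frac{d}{dt}\|\tilde\gamma_i\|^3\Big|\leq3C\|\tilde\gamma_i\|^2\quad\text{a.e.},
\]
so $\|\tilde\gamma_i\|^3$ has an integrable derivative and hence a limit. This limit is zero because $\|\tilde\gamma_i\|^2$ is integrable.

Theorem \ref{thm1} gives the last two limits in \eqref{limits}. Therefore $\gamma_i=\hat\gamma_i-\tilde\gamma_i\to x_i^*$, and Remark \ref{filter} gives $x_i^s\to0$ and $x_i\to x_i^*$.

For the last assertion, delete all terms containing $d_i$, $D_i$ or $\hat D_i$ from \eqref{err}--\eqref{dV}. The rest of the proof is unchanged.
\end{proof}

\begin{rem}
The theorems of \cite{Huang24} assert that some $\delta^*>0$ exists, and the value given in \cite[Remark~4]{Huang24} involves a bound on $P(t)$. The value \eqref{dstar} is expressed directly through $N$, $\mu$, $\psi_i$, $k_i$, $\nu$, $\tau_0$, $\underline a$ and $\bar a$. It is conservative, and we do not claim that it is the larger of the two.
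\end{rem}

\end{document}
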